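# The Lowest Error Floor of LDPC Decoders with Missing Connections

Claude

*Autonomous unpublished manuscript*

**Abstract**—When each connection of a message-passing decoder is missing with probability $\alpha$, the symbol error rate cannot be driven to zero. We determine how small the best Tanner graph can make it as $\alpha\to0$. The channel is binary memoryless symmetric with capacity $C<1$, the design rate is at least $R\in(0,C)$, and decoders are symmetric, extrinsic, and store no past messages. For permanently missing connections the least error rate is $\Theta(e^{-E_{\rm P}/\alpha})$, where $E_{\rm P}=(1-R)\ln s\,\ln(1-s)$ and $s=\max\{\frac12,\frac{1-C}{1-R}\}$. Belief propagation attains it on regular spatially coupled codes. On uncoupled irregular ensembles, belief propagation has exponent at most $(C-R)(\ln2)^2$, which is strictly smaller. For transiently missing connections the optimal exponent is $(1-R)(\ln 2)^2$. Thus the two kinds of fault, though equivalent under density evolution, have the same optimal exponent if and only if $R\le 2C-1$.

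**Index Terms**—Decoding, error floor, message passing, missing connections, spatial coupling.

## I. Introduction

A circuit that decodes a low-density parity-check (LDPC) code consists largely of wires, and at the nanoscale some of them do not work. A wire may be broken in manufacturing, or a message may arrive too late to be used. Chang, Chatterjee, and Varshney [1] modeled these events as permanently and transiently missing connections, each occurring with probability $\alpha$. They showed that the two models have the same density evolution, and that a given ensemble has a positive error floor. They then asked which channels keep the error rate of that ensemble below a target.

A designer, however, may choose the graph. For a fixed ensemble the floor is at least a power of $\alpha$, because a symbol can lose all of its wires. Adding wires helps, but at a fixed design rate it lengthens the parity checks, and one missing wire silences a whole check. This suggests that some floor is unavoidable however many wires are used. How low is it, and does it depend on the kind of fault?

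Earlier work on faulty decoding mostly evaluates or tunes particular ensembles. Density evolution has been developed for noisy message passing [2], for mixtures of permanent and transient errors [3], and for erasure decoders with unreliable storage [4]. Degree distributions have been optimized numerically for noisy decoders [5]. The recent framework of [6] allows failed checks and lost messages, and identifies the best sound local rule on locally tree-like graphs. We know of no earlier result that determines the best error floor over all graphs of a given design rate.

Here we answer the question for every binary memoryless symmetric (BMS) channel and all $0<R<C<1$, in the limit $\alpha\to0$. The decoders are those of the model in [1]: symmetric, extrinsic, and without stored messages. Put
$$f(s)=\ln s\,\ln(1-s),\qquad s_*=\max\Big\{\frac12,\frac{1-C}{1-R}\Big\},$$
$$E_{\rm P}=(1-R)f(s_*),\qquad E_{\rm T}=(1-R)(\ln2)^2 .\tag{1}$$
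With permanent faults, the lowest floor is $e^{-E_{\rm P}/\alpha}$ up to constant factors. It is attained by belief propagation (BP) on spatially coupled codes whose checks are so long that a fraction of about $1-s_*$ of them is broken. No uncoupled irregular ensemble reaches this exponent under BP, even on the binary erasure channel (BEC), where such ensembles achieve capacity.

With transient faults, the optimal exponent is $E_{\rm T}$. It exceeds $E_{\rm P}$ exactly when $R>2C-1$, and it does not vanish as $R$ approaches $C$. The gain is unavailable on locally tree-like graphs. It comes from short cycles, which hold decoded symbols while the long checks fail intermittently. On the BEC, the unmodified peeling decoder of [1] realizes it.

Several ingredients are borrowed. Our count of isolated symbols adapts Aldridge's count of totally disguised items in group testing [7]; see also [8], and [9] for spatial coupling in that problem. The potential function is that of Kumar, Young, Macris, and Pfister [11]. Lem. 4 is a version of their proof of the threshold saturation phenomenon of [10]. Expander arguments for decoding come from [12], [13], and storing data in a faulty LDPC circuit goes back to Taylor [14]. Latching on cycles is known as a failure mode of stochastic decoders [15].

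Sec. II sets up the model. Sec. III proves the lower bounds and prepares density evolution. Secs. IV and V treat coupled and uncoupled ensembles, and Sec. VI gives the construction for transient faults. Sec. VII draws consequences for manufacturing yield, and Sec. VIII concludes.

## II. Background

### A. Codes and Channel

A Tanner graph has $n$ variable nodes, and its edges are called wires. Codewords are the words in $\{\pm1\}^n$ whose product over the wires of each check is $+1$. Write $\mu=1-R$. The graph has *design rate at least $R$* if it has at most $\mu n$ checks. Redundant checks are counted, since otherwise one could repeat every check at no cost. Degrees, cycles, and parallel wires are unrestricted.

The channel $W$ is BMS, with output symmetry $y\mapsto -y$ and capacity $C$ bits, where $0<R<C<1$. Let $p_W>0$ be the least error probability in guessing a uniform input from one output. A variable node may append an independent uniform sign to its output. This gives another BMS channel with the same $C$ and $p_W$.

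We write $h$ for the binary entropy function, with $h(p)=1$ for $p\ge\frac12$.

### B. Message-Passing Decoders

Messages lie in an arbitrary set with a negation whose only fixed point is the erasure "?". For real messages, "?" is $0$.

In each iteration, a variable node sends on each wire a function of its channel output and of the messages delivered on its *other* wires in the previous iteration. A check then sends on each wire a function of the messages just delivered on its *other* wires. After $\ell$ iterations, a variable node forms a decision in $\{\pm1,?\}$ from its channel output and the messages last delivered.

These functions may depend on the node, the wire, and the iteration. We require the symmetry conditions C3 and C4 of [1]:

- Negating one input of a check function negates its output.
- Negating all inputs of a variable or decision function negates its output.

We call such a decoder *admissible*. BP, peeling, and Gallager's decoders are admissible.

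### C. Missing Connections

A missing wire delivers "?" in both directions. With *permanent* faults, each wire is missing independently with probability $\alpha\in(0,1)$ for the entire decoding. With *transient* faults, the missing wires are drawn afresh in every iteration.

A check is *intact* in an iteration if none of its wires is missing, and *broken* otherwise. A check of degree $j$ is intact with probability
$$s_j=e^{-aj},\qquad a=-\ln(1-\alpha)\ge\alpha .$$

Let $P_e$ be the expected fraction of decisions that differ from the transmitted symbols. The *lowest floors* $\eta_{\rm P}(\alpha)$ and $\eta_{\rm T}(\alpha)$ are the infima of $P_e$ under permanent and transient faults. The infima run over all graphs of design rate at least $R$, all admissible decoders, and all $\ell$.

## III. Performance Analysis Tools

### A. Symmetry and Broken Checks

**Lemma 1.** *Fix the missing wires in all iterations. A broken check delivers only "?". If $u\in\{\pm1\}^n$ satisfies every check that is ever intact, then multiplying the channel outputs by $u$ multiplies the decisions by $u$.*

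*Proof:* On a given wire of a broken check, either that wire is missing or some other input is "?". In the second case the output equals its own negative, so it is "?".

For the second claim, we show by induction that all messages delivered to or sent by a variable node $v$ are multiplied by $u_v$. Variable symmetry preserves this property. An intact check preserves it because the product of $u$ over its other wires is $u_v$. A broken check preserves it because it delivers "?". ∎

In particular $P_e$ does not depend on the codeword, and we take the all-one codeword unless stated otherwise.

### B. Bounds for Every Tanner Graph

**Lemma 2.** *With $f(0)=f(1)=0$, the function $f$ is strictly concave on $[0,1]$, and its maximum is $f(\frac12)=(\ln 2)^2$.*

*Proof:* We have $f(s)=f(1-s)$ and
$$f''(s)=\frac{-\ln(1-s)}{s^2}+\frac{-\ln s}{(1-s)^2}-\frac{2}{s(1-s)} .$$
Since $-\ln t<(1-t)/t$ on $(0,1)$, each of the first two terms is less than $1/(s(1-s))$. ∎

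**Theorem 1.** *Take any graph of design rate at least $R$, any admissible decoder, and any $\ell$. Under either kind of fault,*
$$P_e\ge p_W\,e^{-E_{\rm T}/\alpha}.$$
*Under permanent faults, if $\alpha$ is below a constant depending only on $C$ and $R$, then*
$$P_e\ge \tfrac12\,p_W\,e^{-E_{\rm P}/\alpha}.\tag{2}$$

*Proof:* Discard checks without wires. Let $|c|$ be the degree of check $c$, and put $\bar s=\frac1{\mu n}\sum_c s_{|c|}$.

Call a variable node *isolated* if all its checks are broken in the last iteration. This event is independent of the channel. By Lem. 1, an isolated node decides from its channel output alone, so it errs with probability at least $p_W$. Distinct checks break independently. Hence the arithmetic–geometric mean inequality gives
$$P_e\ge\frac{p_W}{n}\sum_v\prod_{\text{wires }(v,c)}(1-s_{|c|})\ge p_W\exp\Big(\frac1n\sum_c|c|\ln(1-s_{|c|})\Big).$$
Now $|c|\ln(1-s_{|c|})=-f(s_{|c|})/a$. There are at most $\mu n$ checks and $f(0)=0$, so concavity gives
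$$P_e\ge p_W\,e^{-\mu f(\bar s)/a}.\tag{3}$$
This proves the first bound.

Now fix a permanent fault pattern $\omega$, with $m_\omega$ intact checks and error rate $P(\omega)$. The intact checks define a linear code of dimension at least $n-m_\omega$. By Lem. 1, the decoder has error rate $P(\omega)$ on *every word of this larger code*. Let $X$ be uniform on that code and let $Y$ be the channel output. Fano's inequality for each symbol, with concavity of $h$, yields
$$n-m_\omega-nC\le H(X\mid Y)\le n\,h(P(\omega)).$$
Averaging over $\omega$ gives
$$\mu\bar s\ge 1-C-h(P_e).\tag{4}$$

We may assume $P_e\le e^{-E_{\rm P}/\alpha}$, so that $h(P_e)=o(\alpha)$. The function $f$ decreases on $[\frac12,1]$ and is Lipschitz on $[\frac12,s_*]$. Thus (4) implies $f(\bar s)\le f(s_*)+o(\alpha)$, and (3) gives (2). ∎

The two inequalities explain the form of $s_*$. Isolation is rarest when half the checks are intact, but at least $(1-C)n$ intact checks are needed to resolve the channel noise.

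### C. Cycle-Free Case

Suppose the depth-$2\ell$ neighborhood of a variable node is a tree. Then its decision uses each wire in only one iteration, so its error probability is the same under both kinds of fault. This is the observation behind [1, Thm. 4].

Call a sequence of graphs *locally tree-like* if, for each fixed $\ell$, the fraction of such nodes tends to one.

**Corollary 1.** *On a locally tree-like sequence of design rate at least $R$, with $\ell$ fixed and $\alpha$ as in Thm. 1, the bound (2) holds for $\liminf_n P_e$ under transient faults as well.*

### D. Density Evolution

Sans-serif letters denote symmetric log-likelihood densities, and $\mathsf c$ is that of the channel. The useless and perfect densities are $\Delta_0$ and $\Delta_\infty$. The variable and check convolutions are $\circledast$ and $\boxplus$. We write $\mathsf a'\succeq\mathsf a$ if $\mathsf a'$ is degraded with respect to $\mathsf a$.

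Appendix A lists the standard facts we use about the entropy $H$, the Bhattacharyya parameter $Z$, and the moments $M_i$. In particular $H(\mathsf c)=1-C$, and there are weights $\gamma_i>0$ summing to one such that
$$\langle\mathsf a,\mathsf b\rangle:=H(\mathsf a\circledast\mathsf b)=\sum_{i\ge1}\gamma_i\,(1-M_i(\mathsf a))(1-M_i(\mathsf b)).$$
Extend this form bilinearly. Degradation lowers every moment, so
$$0\le\langle\mathsf a'-\mathsf a,\mathsf b'-\mathsf b\rangle\le H(\mathsf b')-H(\mathsf b)\quad\text{if }\mathsf a'\succeq\mathsf a,\ \mathsf b'\succeq\mathsf b.\tag{5}$$

Consider the standard ensemble with edge degree polynomials $(\lambda,\rho)$. Let $\Lambda(z)=\sum_i\Lambda_iz^i$ be its variable degree distribution from the node perspective, and let $\bar d=\Lambda'(1)$. There are $r_j=\bar d\rho_j/j$ checks of degree $j$ per variable node. Density evolution for BP with missing connections alternates the monotone maps
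$$V(\mathsf y)=\mathsf c\circledast\lambda(\mathsf y),\qquad K(\mathsf x)=\sum_j\rho_j\big[s_j\,\mathsf x^{\boxplus(j-1)}+(1-s_j)\Delta_0\big].$$
The decision has density $\mathsf c\circledast\Lambda(\mathsf y)$. Powers in $\lambda$ and $\Lambda$ are taken under $\circledast$.

Following [11], define
$$\Phi(\mathsf y)=\frac{H(\mathsf c\circledast\Lambda(\mathsf y))}{\bar d},\qquad\Psi(\mathsf x)=H(\mathsf x)-\sum_j\frac{\rho_js_j}{j}H(\mathsf x^{\boxplus j}),$$
$$U(\mathsf x,\mathsf y)=\bar d\,\big[\langle\mathsf x,\mathsf y\rangle-\Phi(\mathsf y)-\Psi(\mathsf x)\big].$$

We also need $g_j(M)=jM^{j-1}-(j-1)M^j$, which is nondecreasing on $[0,1]$ with values in $[0,1]$. For $u=M^{j-1}$ we have $g_j(M)\le u(1-\ln u)\le2\sqrt u$. That is,
$$g_j(M)\le 2M^{(j-1)/2}.\tag{6}$$

**Lemma 3.** *If $\mathsf y'\succeq\mathsf y$, then*
$$\langle V(\mathsf y),\mathsf y'-\mathsf y\rangle\le\Phi(\mathsf y')-\Phi(\mathsf y)\le\langle V(\mathsf y'),\mathsf y'-\mathsf y\rangle,\tag{7}$$
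*and the same holds with $(K,\Psi)$ in place of $(V,\Phi)$. If $\mathsf y=K(\mathsf x)$, then*
$$U(\mathsf x,\mathsf y)\ge\sum_jr_js_j\big[1-g_j(M_1(\mathsf x))\big]-H(\mathsf c\circledast\Lambda(\mathsf y)).\tag{8}$$

*Proof:* Let $\delta$ be a difference of two densities. The derivative of $\Phi$ at $\mathsf y$ in direction $\delta$ is $\langle V(\mathsf y),\delta\rangle$. The derivative of $\Psi$ at $\mathsf x$ is $H(\delta)-H(K(\mathsf x)\boxplus\delta)$, which equals $\langle K(\mathsf x),\delta\rangle$ by the duality rule. Integrating along the segment and using (5) gives (7) and its analogue.

For $\mathsf y=K(\mathsf x)$, the duality rule also gives
$$\bar d\,[\langle\mathsf x,\mathsf y\rangle-\Psi(\mathsf x)]=\sum_jr_js_j\big[jH(\mathsf x^{\boxplus(j-1)})-(j-1)H(\mathsf x^{\boxplus j})\big].$$
The last bracket equals $1-\sum_i\gamma_i\,g_j(M_i(\mathsf x))$. Since $M_i\le M_1$, (8) follows. ∎

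## IV. Spatially Coupled Ensembles

We now match (2). The degrees will grow like $1/\alpha$, and density evolution has no error-free fixed point. We therefore prove the form of threshold saturation that we need.

### A. Density Evolution Equation

Use the $(d_v,d_c,L,w)$ ensemble of [10]. It has $N$ variable nodes at each of the positions $1,\dots,L$, and $Nd_v/d_c$ checks at each of the positions $1,\dots,L+w-1$. The wires from position $i$ are spread evenly over check positions $i,\dots,i+w-1$.

Let $V$ and $K$ be the maps of the $(d_v,d_c)$-regular ensemble, and consider
$$\mathsf x_i=V(\bar{\mathsf y}_i)\quad(i\ge1),\qquad\mathsf x_i=\Delta_\infty\quad(i\le0),\qquad\mathsf y_j=K(\bar{\mathsf x}_j),\tag{9}$$
where
$$\bar{\mathsf y}_i=\frac1w\sum_{k=0}^{w-1}\mathsf y_{i+k},\qquad\bar{\mathsf x}_j=\frac1w\sum_{k=0}^{w-1}\mathsf x_{j-k}.$$

Iterate (9) from $\mathsf y_j=\Delta_0$. This recursion ignores the termination at position $L$, and it lets the absent wires of boundary checks fail. Both changes only degrade messages. So (9) is a pessimistic description of BP in the limit $N\to\infty$.

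### B. Fixed Points

By induction, the iterates improve with time and degrade with position. They therefore converge to a solution of (9) that degrades with position. Let $\mathsf x$ and $\mathsf y$ be its limits as the position tends to infinity. Then $\mathsf x=V(\mathsf y)$, $\mathsf y=K(\mathsf x)$, and $\mathsf y\succeq\bar{\mathsf y}_i$ for all $i$. Consequently, for every $L$, the ensemble average satisfies
$$\limsup_{\ell\to\infty}\lim_{N\to\infty}\mathbb E P_e\le Z(\mathsf y)^{d_v}.\tag{10}$$

**Lemma 4.** $U(\mathsf x,\mathsf y)\le d_v/w$.

*Proof:* Since $\langle\Delta_\infty,\cdot\rangle=0$, rearranging nonnegative terms gives
$$S:=\sum_{j\ge0}\langle\bar{\mathsf x}_j,\mathsf y_{j+1}-\mathsf y_j\rangle=\sum_{i\ge1}\langle\mathsf x_i,\bar{\mathsf y}_{i+1}-\bar{\mathsf y}_i\rangle.$$
By (7), $S\le\Phi(\mathsf y)-\Phi(\bar{\mathsf y}_1)\le\Phi(\mathsf y)$. Telescoping $\langle\bar{\mathsf x}_j,\mathsf y_j\rangle$ from $\bar{\mathsf x}_0=\Delta_\infty$ gives
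$$\langle\mathsf x,\mathsf y\rangle=S+\sum_{j\ge0}\langle\bar{\mathsf x}_{j+1}-\bar{\mathsf x}_j,\mathsf y_j\rangle+\sum_{j\ge0}\langle\bar{\mathsf x}_{j+1}-\bar{\mathsf x}_j,\mathsf y_{j+1}-\mathsf y_j\rangle .$$
By Lem. 3, the first sum is at most $\Psi(\mathsf x)-\Psi(\Delta_\infty)=\Psi(\mathsf x)$. In the second sum, $\bar{\mathsf x}_{j+1}-\bar{\mathsf x}_j=(\mathsf x_{j+1}-\mathsf x_{j+1-w})/w$. By (5), that sum is at most
$$\frac1w\sum_{j\ge0}\big[H(\mathsf y_{j+1})-H(\mathsf y_j)\big]\le\frac1w .$$
Thus $\langle\mathsf x,\mathsf y\rangle\le\Phi(\mathsf y)+\Psi(\mathsf x)+1/w$. ∎

### C. Performance Analysis

**Theorem 2.** *There is a constant $A=A(C,R)$ such that, for all small $\alpha$, some regular coupled ensemble of design rate at least $R$ satisfies*
$$\limsup_{\ell\to\infty}\lim_{N\to\infty}\mathbb EP_e\le A\,e^{-E_{\rm P}/\alpha}$$
*under BP. Hence*
$$\tfrac12\,p_W\,e^{-E_{\rm P}/\alpha}\le\eta_{\rm P}(\alpha)\le A\,e^{-E_{\rm P}/\alpha}.$$

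*Proof:* Fix an integer $k_0$ with $(1-C)k_0>1+1/\ln(1/s_*)$, and set
$$d_c=\Big\lfloor\frac{\ln(1/s_*)}{a}\Big\rfloor-k_0,\qquad d_v=\lceil\mu d_c\rceil-1,\qquad w=\lceil4d_v/\alpha\rceil .$$
Since $d_v/d_c<\mu$, the design rate is at least $R$ for large $L$.

Put $s=(1-\alpha)^{d_c}$. Then $s_*(1+k_0\alpha)\le s\le s_*+O(\alpha)$. Since $\mu s_*\ge1-C$, for small $\alpha$ we get
$$\frac{d_v}{d_c}\,s\ge\mu s_*(1+k_0\alpha)-\frac1{d_c}\ge1-C+\alpha .$$
Write $g=g_{d_c}(M_1(\mathsf x))$. The density $\mathsf c\circledast\mathsf y^{\circledast d_v}=\mathsf x\circledast\mathsf y$ has entropy at most $\min\{1-C,H(\mathsf x)\}$. So Lem. 4 and (8) give
$$\alpha/4\ge(1-C+\alpha)(1-g)-\min\{1-C,\,H(\mathsf x)\}.\tag{11}$$

Suppose $H(\mathsf x)\ge(1-C)/2$. Then $M_1(\mathsf x)\le1-(1-C)^2/4$, and (6) gives $g=o(\alpha)$. The right side of (11) is then at least $\alpha-o(\alpha)$, a contradiction.

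Hence $H(\mathsf x)<(1-C)/2$, and (11) forces $g\ge1/3$ for small $\alpha$. By (6), $M_1(\mathsf x)^{d_c-1}\ge1/36$. As $s\ge\frac12$, we get $M_1(\mathsf y)\ge1/72$. The fixed point equations now give
$$Z(\mathsf x)\le Z(\mathsf y)^{d_v-1}\le(71/72)^{(d_v-1)/2},\qquad Z(\mathsf y)\le1-s+d_cZ(\mathsf x).$$
It follows that $Z(\mathsf y)^{d_v}\le2(1-s)^{d_v}$ for small $\alpha$. Finally,
$$d_v\ln(1-s)=\Big(\frac{\mu\ln(1/s_*)}{\alpha}+O(1)\Big)\big(\ln(1-s_*)+O(\alpha)\big)=-\frac{E_{\rm P}}{\alpha}+O(1).$$
The result follows from (10) and Thm. 1. ∎

## V. Uncoupled Irregular Ensembles

In Sec. IV the same long checks remove the channel noise and protect against isolation. We now show that an uncoupled ensemble cannot use its checks for both purposes. It needs about $(1-C)n$ short checks to start decoding, and short checks add nothing to the exponent.

**Theorem 3.** *Let $E>(C-R)(\ln2)^2$. For all small $\alpha$, every ensemble $(\lambda,\rho)$ of design rate at least $R$ satisfies*
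$$\lim_{n\to\infty}\mathbb EP_e>e^{-E/\alpha}$$
*under BP, for every $\ell$ and either kind of fault. The degree polynomials may depend on $\alpha$.*

*Proof:* Let $P$ be the limit, and suppose $P\le e^{-E/\alpha}$. All $o(1)$ terms below are uniform in $(\lambda,\rho)$ and $\ell$. Start from $\mathsf x_0=\mathsf y_0=\Delta_0$, and put $\mathsf x_{t+1}=V(\mathsf y_t)$ and $\mathsf y_{t+1}=K(\mathsf x_{t+1})$. These densities improve with $t$.

*Step 1: few variable nodes have small degree.* A wire leads to an intact check with probability $\sigma=\sum_j\rho_js_j\le1-\alpha$. Isolated nodes therefore give
$$P\ge p_W\sum_i\Lambda_i(1-\sigma)^i\ge p_W(1-\sigma)^{\bar d}.\tag{12}$$
By concavity of the logarithm and $\sum_jr_j\le\mu$,
$$(1-\sigma)^{\bar d}\ge\exp\Big(-\frac1\alpha\sum_jr_jf(s_j)\Big)\ge e^{-1/\alpha}.\tag{13}$$
Put $\kappa=\alpha^{1/8}$. The first inequality in (12) now yields
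$$\sum_{i<\kappa\bar d}\Lambda_i\le Pe^{\kappa/\alpha}/p_W=o(1).$$

*Step 2: an intermediate density.* Let $e_i=H(\mathsf c\circledast\mathsf y_\ell^{\circledast i})$. This sequence is nonincreasing. Also $e_i\ge\alpha e_{i-1}$, because $\mathsf y_\ell$ has mass at least $\alpha$ at zero. Chebyshev's sum inequality and Fano's inequality give
$$H(\mathsf x_{\ell+1})=\sum_i\frac{i\Lambda_i}{\bar d}\,e_{i-1}\le\frac1\alpha\sum_i\Lambda_ie_i\le\frac{h(P)}\alpha<\alpha^{1/4}.$$
So for some $t$, the segment from $\mathsf x_t$ to $\mathsf x_{t+1}$ contains a density $\mathsf x$ with $H(\mathsf x)=\alpha^{1/4}$. It has $M_1(\mathsf x)\le1-\sqrt\alpha$.

Let $\mathsf y=K(\mathsf x)$. Then $\mathsf x\succeq\mathsf x_{t+1}=V(\mathsf y_t)\succeq V(\mathsf y)$. Splitting the degrees at $\kappa\bar d$ gives
$$H(\mathsf c\circledast\Lambda(\mathsf y))\le\sum_{i<\kappa\bar d}\Lambda_i+\frac{H(V(\mathsf y))}{\kappa}=o(1).$$

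*Step 3: many checks are short.* Lem. 3 has two immediate consequences:

- If $\mathsf b\succeq K(\mathsf a)$, improving $\mathsf a$ does not increase $U(\mathsf a,\mathsf b)$.
- If $\mathsf a\succeq V(\mathsf b)$, improving $\mathsf b$ does not increase $U(\mathsf a,\mathsf b)$.

Apply these alternately along the path
$$(\mathsf x_0,\mathsf y_0),\ (\mathsf x_1,\mathsf y_0),\ (\mathsf x_1,\mathsf y_1),\ \dots,\ (\mathsf x_t,\mathsf y_t),\ (\mathsf x,\mathsf y_t),\ (\mathsf x,\mathsf y).$$
We obtain $U(\mathsf x,\mathsf y)\le U(\Delta_0,\Delta_0)=\sum_jr_js_j-(1-C)$. Comparing with (8) and using Step 2,
$$\sum_jr_j\,g_j(1-\sqrt\alpha)\ge1-C-o(1).$$
By (6), the degrees $j>\alpha^{-3/4}$ contribute $o(1)$ to this sum. Hence $\sum_{j\le\alpha^{-3/4}}r_j\ge1-C-o(1)$.

For $j\le\alpha^{-3/4}$ we have $s_j\ge1-\alpha^{1/4}$, so $f(s_j)=o(1)$. Therefore
$$\sum_jr_jf(s_j)\le(C-R)(\ln2)^2+o(1).$$
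Together with (12) and (13), this contradicts $P\le e^{-E/\alpha}$. ∎

This exponent is below $E_{\rm P}$ at every rate. If $s_*=\frac12$, the reason is that $C<1$. Otherwise concavity gives $f(s_*)\ge2(1-s_*)f(\frac12)$, that is, $E_{\rm P}\ge2(C-R)(\ln2)^2$.

## VI. Graphs with Latches

To reach $E_{\rm T}$, almost all checks must be broken about half the time. For $R>2C-1$, a typical iteration then has too few intact checks to resolve the noise. We therefore split the code into blocks of constant size. Each block waits for a run of iterations in which all its checks happen to be intact. Two copies of a single parity check then hold the result.

### A. Majority Decoding on Expanders

Fix $\theta\in(0,\frac1{100}]$ with $4\theta<C-R$, and put $\tau(d)=\theta^2/(500d^2)$.

A *$(D,d)$-expander of size $N$* is a Tanner graph without parallel wires, with $N$ variable nodes of degree $D\ge2/\theta$ and checks of degree $d\ge2$. In it, every set $S$ of at most $2\tau(d)N$ variable nodes has at least $(1-\theta)D|S|$ neighbors. Such graphs exist for all large $N$ with $d\mid ND$ (Appendix B).

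The *majority rule* on an expander $X$ uses the messages $\pm1$ and $?=0$. A check sends the product of its other inputs. On each wire of $X$, a variable node sends the sign of the sum of the messages delivered on its other wires of $X$. Its *vote* is the sign of the full sum, and it is *firm* if that sum is at least $2$. A firm node has vote $+1$ and next sends $+1$ on every wire of $X$.

**Lemma 5.** *Let a subgraph $X$ be a disjoint union of $k$ $(D,d)$-expanders of size $N$, running the majority rule. Suppose each check of $X$ is intact with probability at least $s$, independently of the past. Condition on the past, and suppose that in the current iteration:*

- *all variable nodes outside a set $B$ send $+1$ on their wires of $X$, where $|B|\le\tau(d)N$;*
- *all checks of $X$ outside a set $Q$ are sent $+1$ on any further wires they have, where $|Q|\le\theta D|B|$.*

*Then the expected number of nodes that are not firm after this iteration is at most $|B|/2+kN\,p(D,s)$, where*
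$$p(D,s)=2^{Dh(17\theta)}(1-s)^{(1-17\theta)D}.$$

*Proof:* Call a wire $(v,c)$ of $X$ *blocked* if $c\in Q$ or if $c$ has a neighbor in $B\setminus\{v\}$ within $X$. We claim that at most $|B|/2$ nodes have $8\theta D$ or more blocked wires.

This is clear if $B$ is empty. Otherwise, suppose it fails, and take a set $F$ of $\lfloor|B|/2\rfloor+1$ such nodes. Put $S=F\cup B$. Then $|S|\le2\tau(d)N$, $|B|<2|F|$, and $|S|<3|F|$. By expansion, at most $2\theta D|S|$ wires from $S$ end at checks with two or more neighbors in $S$. All other blocked wires from $F$ end at distinct checks of $Q$. Thus
$$8\theta D|F|\le2\theta D|S|+|Q|<8\theta D|F|,$$
a contradiction.

Now take a node with fewer than $8\theta D$ blocked wires. If at least $17\theta D$ of its checks are intact, its sum exceeds $9\theta D-8\theta D\ge2$, so it is firm. By a union bound over the set of intact checks, fewer than $17\theta D$ are intact with probability at most $p(D,s)$. ∎

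### B. Construction of the Graph

Put $D_0=\lceil2/\theta\rceil$, $d_0=\lceil D_0/\theta\rceil$, and $\tau_0=\tau(d_0)$.

*Inner code.* Fault-free BP achieves arbitrarily small symbol error rate at every design rate below $C$ on suitable coupled codes [10]. So there is a graph with $b$ variable nodes and at most $(\mu-4\theta)b$ checks on which it has error rate at most $\tau_0^2/4$. By taking disjoint copies, we may assume that $b\ge2/\theta$ is a large multiple of $d_0$.

Add a $(D_0,d_0)$-expander on the same variable nodes, which costs at most $\theta b$ checks. Then add checks without wires until there are exactly $m_0=\lfloor(\mu-3\theta)b\rfloor$. Call this graph $G_0$. Let $q$ be its maximum degree, and put $\nu=m_0/b\ge\mu-4\theta$.

The *inner decoder* runs BP, sends the decisions into the expander, and continues with the majority rule. Suppose there are no faults. By Markov's inequality, BP leaves more than $\tau_0b$ errors with probability at most $\tau_0/4$. Otherwise Lem. 5, with $s=1$, halves their number in each iteration. Thus after some number $T_0$ of iterations, all $b$ decisions are correct with probability at least $1-\tau_0/4$. None of these choices depends on $\alpha$.

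*Full graph.* Put
$$L=\lceil1/\theta\rceil,\qquad d=b\Big\lceil\frac{\ln2}{b\alpha}\Big\rceil,\qquad D=\nu d.$$
Take $\alpha$ small enough that $\theta D\ge\max\{2,q\}$. The graph has $L$ layers of $N$ variable nodes, and each layer is divided into blocks of size $b$. There are three kinds of check.

1. *Working checks.* Each block carries a copy of $G_0$, whose wires we call *block wires*. This gives $\nu N$ checks per layer. Add $\nu N$ further checks, regarded as the working checks of layer $L+1$. For $1\le j\le L$, join the variable nodes of layer $j$ to the working checks of layer $j+1$ by a $(D,d)$-expander. Call its wires *long wires*.
2. *Latch checks.* Each block has two checks, each joined to all $b$ of its nodes.
3. *Cleaning checks.* Each layer carries a $(D_0,d_0)$-expander of size $N$.

The number of checks per variable node is at most $\nu(1+\theta)+\theta+\theta\le\mu$. A working check is intact with probability at least $\hat s=(1-\alpha)^{d+q}$, and $\hat s\to\frac12$ as $\alpha\to0$.

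### C. Decoder

Choose an integer $J$ with $(1-3^{-m_0T_0})^J\le\tau_0/4$, and put $t_1=\lceil\log_2(2/\alpha^3)\rceil$.

Each layer has an acquisition phase, and then a cleaning phase that lasts until a common final phase. Layer 1 starts at once. Layer $j+1$ starts when layer $j$ has been cleaning for $t_1$ iterations. The final phase starts when layer $L$ has done so. Messages not specified below are "?", and an input of an unexpected type is read as "?".

*Acquisition.* This phase consists of $J$ rounds of $T_0+1$ iterations. In the first $T_0$ iterations of each round, every block runs the inner decoder from the start. A working check multiplies its output by the bits on its long wires, if it has any.

Faults must be distinguished from erasures produced by the inner decoder itself. So an inner message $m$ is sent as a pair $(z,m)$ with $z\in\{\pm1\}$, and negation acts on both entries. A variable node takes the tag $z$ to be its random sign. A check takes it to be the product of the tags on its other block wires. If any input needed for a message is "?" rather than a pair or a bit, the message is "?". A node that receives pairs on all its block wires in iteration $T_0$ forms the inner decoder's decision, which we call *tentative*.

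Throughout the phase, a node forwards on each latch wire the bit last delivered on its other latch wire. If there is no such bit, it sends its tentative decision if it has just formed one, and "?" otherwise. Latch checks send products.

*Cleaning.* In the first iteration, a node sends the message last delivered on its first latch wire to all its cleaning checks. After that it runs the majority rule on the cleaning expander and sends its vote on its long wires.

*Final phase.* In the first iteration, every node sends its cleaning vote on its long wires and block wires. After that it runs the majority rule on the long wires. It sends the resulting vote on its block wires and uses it as its decision. Working checks send products.

Every rule is symmetric, and uses only the channel output and the latest messages on other wires. The decoder is therefore admissible.

### D. Performance Analysis

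**Theorem 4.** *Let $0<E<E_{\rm T}$. For all small $\alpha$, there are graphs of design rate at least $R$ and admissible decoders such that, under transient faults,*
$$\limsup_{N\to\infty}P_e\le e^{-E/\alpha}\quad\text{for every }\ell\ge\ell_0,$$
*where $\ell_0=O(1/\alpha)$. On the BEC the peeling decoder suffices. Hence*
$$\lim_{\alpha\to0}\alpha\ln\frac1{\eta_{\rm T}(\alpha)}=E_{\rm T}.$$

*Proof:* We first explain how to iterate Lem. 5. Let $B_0$ be the initial exceptional set of a phase. Let $B_t$ be the set of nodes that are not firm after $t$ iterations of that phase, and put $\beta_t=\limsup_N\mathbb E|B_t|/N$.

Fix $\alpha$ and $t$. Degrees are bounded independently of $N$, and membership in each of our sets depends only on the randomness within a bounded distance. So $|B_t|$ has variance $O(N)$. If $\beta_t<\tau$, where $\tau$ belongs to the expander in use, the size condition on $B_t$ holds with probability tending to one. Provided the condition on $Q$ holds, Lem. 5 then gives
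$$\beta_{t+1}\le\beta_t/2+kp.\tag{14}$$

We show by induction on $j$ that, in the cleaning phase of layer $j$,
$$\beta_t\le\alpha^3\quad\text{for }t\ge t_1.\tag{15}$$

*Acquisition.* Call a block of layer $j$ *spoiled* if any of the following occurs during its acquisition phase.

- The fault-free inner decoder would fail on its channel outputs. This has probability at most $\tau_0/4$.
- There is no round in which all its working checks are intact for the first $T_0$ iterations. Since $\hat s\ge1/3$, this has probability at most $\tau_0/4$.
- One of its latch wires is ever missing. This has probability $O(\alpha)$.
- A node of layer $j-1$ ever sends something other than $+1$ to one of its working checks.

The last event is impossible for $j=1$. For $j>1$, a node affects at most $D$ of the $N/b$ blocks. By (15) for layer $j-1$, the limiting expected fraction of affected blocks is at most $J(T_0+1)bD\alpha^3=O(\alpha^2)$. So for small $\alpha$, the limiting expected fraction of spoiled blocks is less than $\tau_0$.

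Consider a block that is not spoiled. By induction within a round, every pair delivered carries the fault-free inner message. Hence every tentative decision is $+1$, and every latch message is $+1$ or "?". In a round with all working checks intact, all $b$ nodes form tentative decisions. Both latch checks then deliver $+1$ to every node, and forwarding maintains this until the phase ends.

*Cleaning.* Take $B_0$ to be the nodes of spoiled blocks, and take $Q$ empty. Then $\beta_0<\tau_0$. Recursion (14) applies with $k=1$ and
$$p_0=p\big(D_0,(1-\alpha)^{d_0}\big)=O(\alpha^4).$$
So $\beta_t$ stays below $\tau_0$, and $\beta_t\le2^{-t}+2p_0$. This proves (15).

*Final phase.* Let $X$ consist of all long wires, so $k=L$. Let $B_0$ be the nodes that are not firm at the end of cleaning. By (15), $\beta_0\le L\alpha^3$. This is less than $\tau(d)$, which is of order $\alpha^2$.

Let $Q$ be the checks of $X$ joined to $B_t$ by a block wire. Then $|Q|\le q|B_t|\le\theta D|B_t|$. The quantity $p_1=p(D,\hat s)$ satisfies
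$$\lim_{\alpha\to0}\alpha\ln\frac1{p_1}=\nu(\ln2)^2\big[1-17\theta-h(17\theta)\big]>0.\tag{16}$$
In particular $2Lp_1<\tau(d)$ for small $\alpha$, so (14) applies at every step. After $t\ge1$ iterations of the final phase,
$$\limsup_{N\to\infty}P_e\le\beta_t/L\le2^{-t}+2p_1 .$$
The right side of (16) tends to $E_{\rm T}$ as $\theta\to0$. Choose $\theta$ so that it exceeds $E$. Then $t=O(1/\alpha)$ suffices, and the earlier phases take $O(\log(1/\alpha))$ iterations. The limit for $\eta_{\rm T}$ follows with Thm. 1.

*Erasure channel.* On the BEC, omit the tags and random signs. No message is ever wrong, so tentative decisions are $+1$ or "?" in every round, and the analysis above is unchanged.

By symmetry, a variable rule now returns "?" whenever its channel output and all its inputs are erased. A check rule returns "?" whenever one input is erased. The peeling decoder returns "?" only in these cases. By induction on the iterations, peeling recovers every symbol that our decoder recovers. ∎

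With Cor. 1, this shows that for $R>2C-1$ and transient faults, these graphs beat every locally tree-like sequence by a factor exponential in $1/\alpha$. There is no conflict with [1, Thm. 4], which concerns locally tree-like ensembles.

## VII. Consequences for Practice

### A. Size of the Exponents

For $C=0.55$ and $R=0.5$, we have $s_*=0.9$ and the following values.

| Design | Exponent |
|---|---|
| Uncoupled ensembles under BP, either fault | at most about $0.024$ |
| Best graph, permanent faults | about $0.121$ |
| Best graph, transient faults | about $0.240$ |

As $R\uparrow C$, we have $E_{\rm P}\sim(C-R)\ln\frac1{C-R}$, whereas $E_{\rm T}\to(1-C)(\ln2)^2$.

These statements are asymptotic in $\alpha$. The constant $J$ in Sec. VI is very large, so that construction should be read as an existence proof.

### B. Manufacturing Yield

In the spirit of [1, Sec. VII-C], accept a chip with permanent fault pattern $\omega$ if $P(\omega)\le\eta$. The *yield* is the probability of acceptance.

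**Corollary 2.** *Fix a small $\alpha$, and consider admissible decoders on graphs of design rate at least $R$ with $n\to\infty$. If $\eta<\frac12p_We^{-E_{\rm P}/\alpha}$, the yield of every such sequence tends to zero. If $\eta>Ae^{-E_{\rm P}/\alpha}$, the yield of some sequence tends to one.*

*Proof:* The number of intact checks has variance at most $n$. The state of check $c$ changes the number of isolated nodes by at most $|c|$. By the Efron–Stein inequality, that number has variance at most $\sum_c|c|^2e^{-a|c|}\le n/a^2$.

So with probability tending to one, $P(\omega)$ satisfies (3) and (4) up to terms that vanish with $n$. Suppose the yield does not tend to zero. Passing to a subsequence on which it is bounded below and $\bar s$ converges, we find that $\eta$ satisfies both inequalities. It therefore satisfies (2), which was deduced from them alone. This proves the first claim.

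For the second, take graphs from Thm. 2 with a large fixed $\ell$. Their degrees are bounded, so $P(\omega)$ has variance $O(1/n)$. ∎

Thus, as $\eta\to0$, the best designs tolerate a defect probability of $(1+o(1))E_{\rm P}/\ln(1/\eta)$. A fixed ensemble tolerates at most a positive power of $\eta$.

## VIII. Conclusion

For admissible decoders and small $\alpha$, we determined the lowest error floor up to a constant factor for permanently missing connections, and in the exponent for transiently missing ones. The optimal designs use checks so long that a constant fraction of them is broken. Up to the rate $2C-1$, isolation of symbols alone sets the exponent. Above it, permanent faults also leave too few checks, while transient faults can be waited out on a graph with suitable cycles.

We have only an upper bound on the exponent of uncoupled ensembles, and its exact value remains open. It would also be useful to know whether latches give a gain at practical blocklengths, and what the lowest floor is for Gallager's decoders.

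## Appendix A: Facts about Symmetric Densities

Let $\xi$ be a log-likelihood ratio with symmetric density $\mathsf a$. Define
$$H(\mathsf a)=\mathbb E\log_2(1+e^{-\xi}),\qquad Z(\mathsf a)=\mathbb E\,e^{-\xi/2},\qquad M_i(\mathsf a)=\mathbb E\tanh^{2i}(\xi/2).$$
The following facts are standard; see [16, Ch. 4] and [11, Sec. II].

1. Mixtures, $\circledast$, and $\boxplus$ preserve degradation. Degradation does not decrease $H$ or $Z$, and does not increase any $M_i$.
2. Sequences that are monotone under degradation converge weakly. The convolutions and the three functionals are continuous, and the order passes to limits.
3. The duality rule holds: $H(\mathsf a\circledast\mathsf b)+H(\mathsf a\boxplus\mathsf b)=H(\mathsf a)+H(\mathsf b)$.
4. We have $M_i(\mathsf a\boxplus\mathsf b)=M_i(\mathsf a)M_i(\mathsf b)$ and $H(\mathsf a)=1-\sum_{i\ge1}\gamma_iM_i(\mathsf a)$, where $\gamma_i=1/(2i(2i-1)\ln2)$.
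5. We have $Z(\mathsf a\circledast\mathsf b)=Z(\mathsf a)Z(\mathsf b)$ and $Z(\mathsf a\boxplus\mathsf b)\le Z(\mathsf a)+Z(\mathsf b)$.
6. We have $\Pr[\xi\le0]\le Z(\mathsf a)$ and $H(\mathsf a)\le Z(\mathsf a)\le\sqrt{1-M_1(\mathsf a)}$.

## Appendix B: Existence of Expanders

We give the usual argument because the dependence of $\tau(d)$ on $d$ matters in Sec. VI.

Match the $ND$ variable sockets to the check sockets uniformly at random. Fix a set $S$ of $k\le2\tau(d)N$ variable nodes, and expose its $kD$ wires in turn. Each wire reaches a previously reached check with conditional probability at most $2dk/N$. The set fails to expand only if this happens more than $\theta kD$ times. Since $\theta D\ge2$, the probability that some set of size $k$ fails is at most
$$\Big(\frac{eN}{k}\Big)^k\Big(\frac{2edk}{\theta N}\Big)^{\theta Dk}\le\Big(\frac{4e^3d^2k}{\theta^2N}\Big)^k\le3^{-k}.$$
For each fixed $k$, the middle expression tends to zero as $N\to\infty$. By dominated convergence, so does its sum over $k$.

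For fixed $D$ and $d$, the probability of having no parallel wires tends to $e^{-(D-1)(d-1)/2}>0$ [17]. Both properties therefore hold together for some graph when $N$ is large.
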